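\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm,enumitem}
\usepackage{natbib}
\usepackage[T1]{fontenc}

\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\ER}{\exists\mathbb{R}}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Testing the nonparametric heteroskedastic transformation model is statistically easy and computationally hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Available tests for the heteroskedastic transformation model require a parametric family of transformations. We study the hypothesis that \emph{some} increasing transformation of the response yields a location-scale model, for a covariate with $k$ levels and $n$ observations per level. We give a rank test that has guaranteed level in finite samples and attains the minimax separation rate $\sqrt{\log k/n}$ in Kolmogorov distance. We then determine when such a test can be computed. No alternative lies farther than $1/6$ from the model, yet a polynomial-time test with nontrivial power against all alternatives at this maximal distance exists if and only if $\NP\subseteq\BPP$. A polynomial-time test with any polynomial separation rate exists if and only if the existential theory of the reals is in $\BPP$. Attaining a polynomial rate remains NP-hard for smooth transformations, almost constant scale and almost normal errors. The obstruction needs all three unknowns. The rate $\sqrt{\log k/n}$ is attained with polynomially many operations if the scale is constant, if the error law is known, or if the transformation lies in a semialgebraic parametric family.
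\end{abstract}

\section{Introduction}

Following \citet{box1964}, statisticians often look for a scale of measurement on which a regression takes a simple form. One of the least demanding such forms is
\begin{equation}\label{model}
\T(Y)=m(X)+\sigma(X)\varepsilon,
\end{equation}
where $\T$ is increasing and the error $\varepsilon$ is independent of the covariate $X$. For known $\T$ the validity of \eqref{model} can be tested as in \citet{einmahl2008} or \citet{hlavka2011}. For $\T$ in a parametric family, \citet{neumeyer2016} proposed tests based on distribution functions, and \citet{huskova2019}, our starting point, proposed tests based on characteristic functions. When one of these tests rejects, the user cannot tell whether the model is at fault or only the chosen family. The underlying question is whether \emph{any} transformation produces \eqref{model}.

For constant $\sigma$ this question was treated by \citet{lewbel2015}; see also \citet{kloodt2019}. Less is known under heteroskedasticity. \citet{levine1972,levine1976} studied when exactly known curves can be brought to a common shape, \citet{efron1982} gave diagnostics for smooth one-parameter families of distributions, and \citet{kloodt2020a,kloodt2020b} identified and estimated a nonparametric $\T$ assuming that the model holds. We are not aware of a test of \eqref{model} in which $\T$, $\sigma$ and the error law are all unspecified.

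Here we settle the problem for a covariate with $k$ levels, that is, for the one-way layout. Discrete covariates occur both in the simulations and in the applications (age, calendar year) of \citet{huskova2019}. Statistically the problem is easy: $O(\log k)$ observations per level suffice to detect every violation of a fixed size, with no smoothness or identification condition. Our main result is that this power is out of computational reach. Unless NP-complete problems have efficient randomized algorithms, no polynomial-time test can tell the model from the \emph{largest violations that exist}, even with $k^{100}$ observations per level. Under the exponential time hypothesis the time required is $2^{\Theta(k)}$. Detecting violations that shrink at a polynomial rate is exactly as hard as solving general systems of polynomial inequalities. Restricting any one of $\T$, $\sigma$ and the error law removes the difficulty. Thus the parametric and homoskedastic assumptions of earlier work cannot simply be dropped together.

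Gaps between statistical and computational limits of testing are often derived from average-case conjectures, as in \citet{berthet2013}. Ours are equivalent to standard worst-case conjectures. The proofs borrow several ideas. The link between additive representations and linear inequalities is classical \citep{scott1964}. \citet{pardalos1991} and \citet{matsui1996} discovered that a single nonconvex term can make a linear program NP-hard. Our version of this fact uses the identity between the parabola and the tent map familiar from \citet{yarotsky2017}. For shrinking alternatives we use the universality theorem of \citet{mnev1988}. The geometric problem that arises there is close to the realizability of allowable sequences, whose hardness is due to \citet{hoffmann2018}; we give a direct construction because we need control of distances.

Section 2 formulates the hypothesis and the test. Section 3 contains the main results, Section 4 treats the tractable submodels, and Section 5 concludes. Assumptions and proofs are collected in the Appendix.

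\section{Null hypothesis and test criterion}

At each level $x=1,\ldots,k$ we observe $n$ responses with continuous distribution function (DF) $H_x$, and we write $\bH=(H_1,\ldots,H_k)$. The null hypothesis is
\begin{equation}\label{null}
\mathcal H_0:\quad H_x(y)=F\Big(\frac{\T(y)-m_x}{\sigma_x}\Big)\quad\text{for all }x,y,
\end{equation}
for some increasing bijection $\T$ of $\R$, some continuous DF $F$, and some $m_x\in\R$, $\sigma_x>0$. Let $\M$ be the set of all $\bH$ satisfying \eqref{null}, and $\M_\T$ its subset with a given transformation $\T$. For $\mathcal N\subseteq\M$ put
\[
d(\bH,\mathcal N)=\inf_{\bH'\in\mathcal N}\ \max_{x}\ \sup_y|H_x(y)-H'_x(y)| .
\]
Requiring $\varepsilon$ to have mean zero and variance one would not change $d(\bH,\M)$, since every continuous DF is a uniform limit of continuous DFs with compact support.

Our criterion asks whether some member of the model passes through confidence bands for the $k$ quantile functions. Choose an integer $q$ with $5\le q\le n$, and let $Z_{xj}$, $j=1,\ldots,q-1$, be the $\lceil nj/q\rceil$-th smallest response at level $x$. Consider the following system in the unknowns $t_{xj}$, $e_i$, $m_x$, $\sigma_x$:
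\begin{equation}\label{system}
\begin{gathered}
\text{the $t_{xj}$ are ordered like the $Z_{xj}$},\qquad e_2<\cdots<e_{q-2},\qquad \sigma_x>0,\\
t_{x,i-1}<m_x+\sigma_xe_i<t_{x,i+1},\qquad x=1,\ldots,k,\quad i=2,\ldots,q-2.
\end{gathered}
\end{equation}
Here $t_{xj}$ stands for $\T(Z_{xj})$ and $e_i$ for the $(i/q)$-quantile of the error. The test $\psi_q$ rejects $\mathcal H_0$ if \eqref{system} has no solution. It depends on the data only through the pooled ranks and needs no resampling.

\section{Theoretical results}

Throughout, (A.1) and (A.2) of the Appendix are in force and $0<\alpha<\beta<1$ are arbitrary fixed numbers. We say that a test \emph{separates $\mathcal N\subseteq\M$ from distance $d_0$} if its rejection probability is at most $\alpha$ on $\mathcal N$ and at least $\beta$ whenever $d(\bH,\M)\ge d_0$. The negative results therefore apply even with $\alpha=0.05$ and $\beta=0.051$.

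We first ignore the cost of computation.

\begin{thm}\label{thm1}
\begin{enumerate}[label=(\alph*)]
\item Let $\gamma=2k\exp\{-n/(2q^2)\}$. The test $\psi_q$ rejects with probability at most $\gamma$ under $\mathcal H_0$, and with probability at least $1-\gamma$ if $d(\bH,\M)\ge4/q$.
\item There is $c=c(\alpha,\beta)>0$ such that, for $n\ge\log k$, no test separates $\M$ from distance $c\sqrt{\log k/n}$.
\end{enumerate}
\end{thm}

\noindent Taking $q$ of order $\sqrt{n/\log k}$ shows that the minimax separation rate is $\sqrt{\log k/n}$.

Now call a test \emph{efficient} if it is a possibly randomized algorithm whose running time is polynomial in $kn$. It need not be a rank test. As usual, $\BPP$ is the class of problems solvable in randomized polynomial time with bounded error. The inclusion $\NP\subseteq\BPP$ is generally believed to be false. Let $\M_3\subset\M$ consist of the models in which $\T$ is infinitely differentiable and $F$ is an equally weighted mixture of three normal laws with a common variance.

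\begin{thm}\label{thm2}
\begin{enumerate}[label=(\alph*)]
\item Every $\bH$ satisfies $d(\bH,\M)\le d(\bH,\M_{\rm id})\le1/6$.
\item Fix $d_0\in(0,1/6]$, and let $\mathcal N$ be $\M$ or $\M_3$. There exist an efficient test and an integer $C$ such that, with $n=k^C$ and for all large $k$, the test separates $\mathcal N$ from distance $d_0$, if and only if $\NP\subseteq\BPP$.
\item For fixed $d_0>0$, separation of $\M$ from distance $d_0$ is possible with $n=O(\log k)$ in time $2^{O(k)}$. Under the exponential time hypothesis (A.3) there is $c>0$ such that no test running in time $2^{ck}$ separates $\M_3$ from distance $1/6$ for all large $k$, even if it may draw as many observations as it has time to read.
\end{enumerate}
\end{thm}

The proof shows that the value $1/6$ is attained. By (a), the distance in (b) and (c) cannot be increased.

The source of the difficulty is simple to describe. Suppose that the quantiles of orders $1/6$, $1/2$ and $5/6$ are given for each level. Whether some transformation makes all these triples symmetric is a linear program. Whether some transformation makes them \emph{equally skew} is NP-complete, although only one real unknown, the common skewness, has been added.

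The same construction limits estimation. By Theorem \ref{thm2}(a), leaving the response untransformed always achieves a lack of fit of at most $1/6$. In the worst case nothing better can be found efficiently, even when a perfect transformation exists.

\begin{cor}\label{cor1}
Suppose that a polynomial-time randomized algorithm, given $n=k^C$ observations per level, returns an increasing piecewise linear bijection $\widehat\T$ with rational knots and coefficients. If
$\Prob\{d(\bH,\M_{\widehat\T})<1/6\}\ge1/2$ for all $\bH\in\M$ and all large $k$, then $\NP\subseteq\BPP$.
\end{cor}

We turn to alternatives that approach the model. A test has a \emph{polynomial rate on $\mathcal N$} if there are $c,C>0$ such that it separates $\mathcal N$ from distance $k^Cn^{-c}$ for all $k\ge2$ and $n\ge1$. This is far less than Theorem \ref{thm1} delivers. Let $\ER$ be the class of problems reducible in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains $\NP$.

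The errors behind Theorem \ref{thm2} are far from normal, so we also consider the class $\M_{r,\delta}$ of (A.4). There $\T$ is smooth with derivative bounded above and below, $|\sigma_x-1|\le\delta$, and the error density and its first $r$ derivatives are within $\delta$ of those of the standard normal law in a polynomially weighted norm.

\begin{thm}\label{thm3}
\begin{enumerate}[label=(\alph*)]
\item An efficient test with a polynomial rate on $\M$ exists if and only if $\ER\subseteq\BPP$. In that case an efficient test attains the minimax rate.
\item Let $r\ge2$ and $\delta>0$ be arbitrary. If an efficient test has a polynomial rate on $\M_{r,\delta}$, then $\NP\subseteq\BPP$.
\end{enumerate}
\end{thm}

Replacing the maximum over $x$ in $d$ by an average changes $d$ by a factor of at most $k$, so Theorem \ref{thm3} holds for that distance too. There is no conflict with the identification results quoted in the Introduction. These compare the conditional DFs where the distributions overlap, and in our examples the overlap is too small to be seen in the data.

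\section{Computations}

The system \eqref{system} is nonlinear only through the products $\sigma_xe_i$, and the levels are coupled through the many unknowns $t_{xj}$. Each of the following submodels $\mathcal N$ removes one of these features.
\begin{enumerate}[label=(\roman*)]
\item \emph{Constant scale.} Put $\sigma_x=1$ in \eqref{system}.
\item \emph{Known error law.} Fix the $e_i$ at rational values with $|F(e_i)-i/q|<1/(2q)$. We assume that these can be found in time polynomial in $q$, as they can for the normal law.
\item \emph{Parametric transformation} $\T_{\boldsymbol\vartheta}$, as in (A.5). Put $t_{xj}=\T_{\boldsymbol\vartheta}(Z_{xj})$ and $e_i=\T_{\boldsymbol\vartheta}(Z_{1i})$, with $\boldsymbol\vartheta$ unknown.
\end{enumerate}

\begin{thm}\label{thm4}
In each of the cases (i)--(iii), the test that rejects when the restricted system has no solution satisfies Theorem \ref{thm1}(a) with $\M$ replaced by $\mathcal N$. In cases (i) and (ii) it is a single linear program and is efficient. In case (iii) it needs a number of arithmetic operations and comparisons that is polynomial in $kn$.
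\end{thm}

Case (ii) extends to a class of error DFs covered by $J$ uniform balls of radius $1/(4q)$. For each centre $F_0$ choose $e_i$ with $|F_0(e_i)-i/q|<1/(4q)$, and accept if one of the $J$ linear programs is solvable. The error DFs in $\M_{r,\delta}$ are tight and equicontinuous, so $J$ is finite for every $q$. Hence $\M_{r,\delta}$ can be efficiently separated from any \emph{fixed} distance, and Theorem \ref{thm3}(b) must be a statement about rates.

\section{Conclusions}

In the one-way layout, the hypothesis that some transformation yields a location-scale model can be tested at the minimax rate by a rank test with guaranteed level. Unless $\NP\subseteq\BPP$, no efficient test that is valid over the model has nontrivial power uniformly over even the most distant alternatives. Smoothness restores the detection of fixed alternatives but not a polynomial rate. Constant scale, a known error law or a semialgebraic parametric transformation restores the rate $\sqrt{\log k/n}$.

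These are worst-case statements with a growing number of levels. They do not exclude efficient optimal tests for unimodal errors, or for conditional laws that vary smoothly over a connected design. We also do not know whether Theorem \ref{thm2}(b) holds when the distance is averaged over the levels.

\section{Appendix}

\subsection{Assumptions}

\begin{itemize}
\item[(A.1)] There are $k\ge2$ levels. The responses are independent, and those at level $x$ have the continuous DF $H_x$.

\item[(A.2)] Running times refer to a probabilistic Turing machine. It may compare two observations in one step, and may obtain $\lfloor2^bY\rfloor$ for an observation $Y$ and an integer $b\ge0$ at a cost of $b+1$ steps.

\item[(A.3)] There is $c>0$ such that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $V$ variables in time $O(2^{cV})$.

\item[(A.4)] The class $\M_{r,\delta}$ consists of the models \eqref{null} in which $|\sigma_x-1|\le\delta$ for all $x$, the transformation is infinitely differentiable with
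\[
1/C_0\le\T'\le C_0,\qquad|\T^{(j)}|\le\delta\quad(2\le j\le r),
\]
and $F$ has a positive density $f$ with
\[
\sup_z(1+|z|)^r|f^{(j)}(z)-\varphi^{(j)}(z)|\le\delta\quad(0\le j\le r).
\]
Here $\varphi$ is the standard normal density and $C_0$ is an absolute constant, fixed in the proof of Theorem \ref{thm3}. The $m_x$ are unrestricted.

\item[(A.5)] Each $\T_{\boldsymbol\vartheta}$, $\boldsymbol\vartheta\in\Theta$, is an increasing bijection of $\R$. The set $\{(\boldsymbol\vartheta,y,\T_{\boldsymbol\vartheta}(y)):\boldsymbol\vartheta\in\Theta,\ y\in\R\}$ is a fixed semialgebraic set defined over the rationals.
\end{itemize}

\noindent Comments on the assumptions:
\begin{itemize}
\item Assumption (A.3) is the randomized exponential time hypothesis. It is used only in Theorem \ref{thm2}(c). By the sparsification lemma of \citet{ipz2001}, $V$ may be replaced in it by the number of variables plus the number of clauses.
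\item Assumption (A.5) covers monotone splines with a fixed number of knots. Semialgebraicity is needed only for the operation count in Theorem \ref{thm4}, and not for level or power.
\end{itemize}

\noindent Besides the NP-completeness of 3-SAT and the polynomial solvability of linear programs, we use the following results.
\begin{itemize}
\item[(R.1)] \citep{massart1990} The empirical DF of $n$ independent uniform variables is at uniform distance at least $s$ from their DF with probability at most $2e^{-2ns^2}$.

\item[(R.2)] \citep{basu1996} Consider integer polynomials in $v$ variables, of degree at most $D\ge2$, with coefficients of at most $b$ bits. (i) Whether one such polynomial has a real zero can be decided in time $b^{O(1)}D^{O(v)}$. (ii) A nonempty set defined by finitely many strict inequalities in such polynomials contains a rational point of bit size $bD^{O(v)}$. (iii) If the total number of variables is fixed, then quantifier elimination and decision need a number of arithmetic operations and comparisons that is polynomial in $D$ and in the number of polynomials. Part (iii) also holds for real coefficients.

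\item[(R.3)] (\citealp{mnev1988,shor1991}; see \citealp{matousek2014}) The following problem, simple stretchability, is $\ER$-complete. For each $a\in\{1,\ldots,R\}$ an ordering of the other indices is given. Decide whether there are $R$ lines, numbered by increasing slope, such that each line $a$ meets the others at distinct points in the given left-to-right order.
\end{itemize}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm1}]
(a) Let $E$ be the event that the $Z_{xj}$ are distinct and $|H_x(Z_{xj})-j/q|<1/(2q)$ for all $x,j$. The empirical DF at level $x$ jumps across $j/q$ at $Z_{xj}$, so (R.1) gives $\Prob(E)\ge1-\gamma$. We argue on $E$.

Under $\mathcal H_0$ take $t_{xj}=\T(Z_{xj})$, the true $m_x$ and $\sigma_x$, and any $e_i$ with
\begin{equation}\label{close}
|F(e_i)-i/q|<1/(2q),\qquad i=2,\ldots,q-2 .
\end{equation}
Then $H_x(Z_{x,i-1})<F(e_i)<H_x(Z_{x,i+1})$, which gives \eqref{system}.

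Conversely, suppose that \eqref{system} has a solution. Choose an increasing bijection $\T$ with $\T(Z_{xj})=t_{xj}$ and a continuous DF $F$ satisfying \eqref{close}. Let $\bH'\in\M$ be the resulting model, and put $y_{xi}=\T^{-1}(m_x+\sigma_xe_i)$. Since $Z_{x,i-1}<y_{xi}<Z_{x,i+1}$,
\[
|H_x(y_{xi})-i/q|<3/(2q),\qquad|H'_x(y_{xi})-i/q|<1/(2q).
\]
By monotonicity, $|H_x-H'_x|$ is at most $3/q$ on $[y_{x2},y_{x,q-2}]$ and at most $7/(2q)$ elsewhere. Thus $d(\bH,\M)<4/q$.

(b) Put $d_0=c\sqrt{\log k/n}$ with $c\le1/(6\pi)$. Let all $k$ DFs be uniform on $[0,1]$ under the null. In the $x$th alternative replace $H_x$ alone by $y+2d_0\sin(3\pi y)$. For $x'\ne x$ the difference $H_x-H_{x'}$ then equals $2d_0,-2d_0,2d_0$ at $y=1/6,1/2,5/6$. In a model \eqref{null} a nonzero difference of two DFs has the sign of an affine function of $\T(y)$, so the pattern $+,-,+$ is impossible. Each alternative therefore has $d(\bH,\M)\ge d_0$.

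With $\theta=18\pi^2c^2\le1$, the $\chi^2$-divergence of the uniform mixture of the $k$ alternatives from the null is
\[
k^{-1}\{(1+18\pi^2d_0^2)^n-1\}\le k^{-1}(k^\theta-1)\le\theta .
\]
For small $c$ the total variation distance is thus less than $\beta-\alpha$.
\end{proof}

The lower bounds rest on the following notion. An \emph{array} is a matrix $(y_{xi})$ of distinct rational numbers with $k$ increasing rows. A \emph{realization} consists of numbers $e_1<e_2<\cdots$, $m_x$ and $\sigma_x>0$ such that the numbers $z_{xi}=m_x+\sigma_xe_i$, taken all together, are ordered like the $y_{xi}$. A \emph{formula} is a 3-CNF formula with $V$ variables and $M$ clauses.

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) Choose $m_x$ and $\sigma_x$ so that $G_x(z)=H_x(m_x+\sigma_xz)$ has $G_x(0)=1/3$ and $G_x(1)=2/3$. Take $A>2$ with $G_x(-A)\le1/6$ and $G_x(A)\ge5/6$ for all $x$. Let $F$ spread the masses $1/6,1/3,1/3,1/6$ uniformly over
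\[
[-A-1,-A],\quad[-\eta,\eta],\quad[1-\eta,1+\eta],\quad[A,A+1].
\]
Outside the two middle intervals $|G_x-F|\le1/6$. On them $|G_x-F|\le1/6+o(1)$ as $\eta\to0$, by continuity of $G_x$.

(b) Suppose that $\NP\subseteq\BPP$, and fix $q=\lceil4/d_0\rceil$. By Theorem \ref{thm1}(a) it suffices to show that solvability of \eqref{system} is in $\NP$ for this $q$. For given increasing $\boldsymbol e=(e_i)$ the system reads $\boldsymbol A(\boldsymbol e)\boldsymbol z>0$, where the matrix has $O(k)$ rows and columns and entries $0,\pm1,\pm e_i$. By Gordan's theorem it is unsolvable exactly when some minimal dependent set of rows has a dependence with positive coefficients. By Cramer's rule this depends only on the signs of the minors of $\boldsymbol A(\boldsymbol e)$.

The set of $\boldsymbol e$ for which the system is solvable is open. If it is nonempty, it contains a point at which only the identically zero minors vanish. It then contains all increasing $\boldsymbol e$ at which the other minors have the same signs as at that point. These minors have degree $O(k)$ and coefficients of $O(k\log k)$ bits, in $q-3$ variables. By (R.2)(ii) there is such an $\boldsymbol e$ of polynomial bit size. It is a certificate that can be checked by linear programming.

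Conversely, suppose that the test exists. Then it separates $\M_3$ from distance $1/6$. Lemmas \ref{lem2} and \ref{lem3} below turn a formula, in polynomial time, into an array with three columns and $k\asymp V+M$ rows that is realizable if and only if the formula is satisfiable. Apply Lemma \ref{lem1} with weights $1/3$. The simulated test rejects with probability at most $\alpha+o(1)$ if the formula is satisfiable, and at least $\beta-o(1)$ if it is not. A fixed number of repetitions decides satisfiability with bounded error, apart from finitely many small formulas. Hence $\NP\subseteq\BPP$.

(c) For fixed $q$ the system \eqref{system} consists of $O(k)$ inequalities $P_l>0$ of degree at most two in $O(k)$ unknowns. It is solvable if and only if $\sum_l(s_l^2P_l-1)^2$ has a real zero, the $s_l$ being new unknowns. The upper bound follows from (R.2)(i) and Theorem \ref{thm1}(a). Applied to a test with running time $2^{ck}$, $c\le1$, the reduction in (b) decides satisfiability in time $2^{O(c(V+M))}$ times a polynomial. For small $c$ this contradicts (A.3).
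\end{proof}

\begin{lem}\label{lem1}
Take an array whose entries are at least $3k$ apart, and positive rational column weights $p_i$ with sum one. Let $H_x^\circ$ be the DF of $y_{xI}+\zeta$, where $\Prob(I=i)=p_i$ and $\zeta$ is an independent standard normal variable conditioned on $|\zeta|\le k$.
\begin{enumerate}[label=(\alph*)]
\item If the array is realizable, then $\bH^\circ\in\M$. Moreover, there is $\bH^*\in\M$ with infinitely differentiable $\T$ and error law of the form $\sum_ip_iN(e_i,1)$ such that each $H_x^*$ is within $2e^{-k^2/2}$ of $H_x^\circ$ in total variation.
\item If the array is not realizable, then $d(\bH^\circ,\M)\ge\min_ip_i/2$.
\item An algorithm with running time $S\le2^k$ can be simulated without data, in time polynomial in $S$ and in the bit size of the array and the weights. The simulated output is within total variation distance $o(1)$, as $k\to\infty$, of the output under $\bH^\circ$, and in case (a) also of the output under $\bH^*$.
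\end{enumerate}
\end{lem}

\begin{proof}
(a) Multiply the $m_x$ and $e_i$ of a realization by a constant so large that the intervals $z_{xi}+\sigma_x[-k,k]$ are disjoint. They are then ordered like the intervals $y_{xi}+[-k,k]$. Hence
\begin{equation}\label{Tdef}
\T(y_{xi}+t)=z_{xi}+\sigma_xt,\qquad|t|\le k,
\end{equation}
extends to a smooth increasing bijection of $\R$. For $|\zeta|\le k$ we have $\T(y_{xI}+\zeta)=m_x+\sigma_x(e_I+\zeta)$, so $\bH^\circ\in\M$. To obtain $\bH^*$, keep $\T$, $m_x$ and $\sigma_x$, and remove the conditioning on $\zeta$ from the error $e_I+\zeta$.

(b) Suppose that $\bH'\in\M$, with components $\T,F,m_x,\sigma_x$, is closer to $\bH^\circ$ than $\min_ip_i/2$. Choose $e_i$ with $F(e_i)=p_1+\cdots+p_{i-1}+p_i/2$. The value of $H_x^\circ$ at $\T^{-1}(m_x+\sigma_xe_i)$ lies strictly between $p_1+\cdots+p_{i-1}$ and $p_1+\cdots+p_i$. Therefore
\begin{equation}\label{inside}
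\T(y_{xi}-k)<m_x+\sigma_xe_i<\T(y_{xi}+k)\quad\text{for all }x,i.
\end{equation}
These intervals are disjoint, so we have found a realization.

(c) At most $2S$ observations are accessed. Generate each one when it is first needed, as $y_{xI}+\zeta$ with an unconditioned normal $\zeta$. This can be done in polynomial time with accuracy $2^{-B}$ and failure probability $2^{-B}$, where $B=2S+4k$. Barring such a failure, all queries are answered as for the exact values unless an observation is within $2^{-B}$ of $2^{-S}\mathbb Z$, or two observations are within $2^{1-B}$ of each other. Taking account of the conditioning, the total error probability is $O(S2^{S-B}+S^22^{-B}+Se^{-k^2/2})=o(1)$.
\end{proof}

The next lemma stores a whole truth assignment in one real number $\rho$. Give the $j$th variable of a formula the value $\xi_{2j}$, and its negation the value $1-\xi_{2j}$.

\begin{lem}\label{lem2}
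A formula is satisfiable if and only if there are $\rho\in(0,1)$ and positive $\xi_i,v_i$, $0\le i\le2V$, such that
\begin{gather}
\xi_0+\rho^2<v_0+2\rho\xi_0,\label{s1}\\
\xi_i<2\xi_{i-1},\qquad\xi_i+2\xi_{i-1}<2,\qquad4v_{i-1}<v_i+\xi_i\qquad(1\le i\le2V),\label{s2}\\
16v_{2j}<3\qquad(1\le j\le V),\label{s3}\\
\text{in each clause the values of the literals add up to more than }3/4.\label{s4}
\end{gather}
\end{lem}

\begin{proof}
The tent map $g(\xi)=\min(2\xi,2-2\xi)$ satisfies $g\le1$ and $4\xi(1-\xi)=g(\xi)\{2-g(\xi)\}$.

Take a solution. We claim that $v_i>\xi_i(1-\xi_i)$ for all $i$. For $i=0$ this follows from \eqref{s1} and $(\rho-\xi_0)^2\ge0$. By \eqref{s2} we have $0<\xi_i<g(\xi_{i-1})\le1$, and $t(2-t)$ increases on $[0,1]$. So, by induction,
\[
v_i>4\xi_{i-1}(1-\xi_{i-1})-\xi_i>\xi_i(2-\xi_i)-\xi_i=\xi_i(1-\xi_i).
\]
Now \eqref{s3} gives $\xi_{2j}\notin[1/4,3/4]$. Call variable $j$ true if $\xi_{2j}>3/4$. False literals have values below $1/4$, so by \eqref{s4} every clause contains a true literal.

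Conversely, take a satisfying assignment. Let $J_j=(3/4,1)$ if variable $j$ is true, and $J_j=(0,1/4)$ if it is false or $j=0$. The map $g\circ g$ sends each $J_j$ onto $(0,1)$. Working backwards from $J_V$, we find an orbit $\xi_i=g(\xi_{i-1})$ in $(0,1)$ with $\xi_{2j}\in J_j$ for all $j$. Keep $\xi_0$, put $\rho=\xi_0$, and for $\eta\ge0$ define
\[
v_0=\xi_0(1-\xi_0)+\eta,\qquad\xi_i=g(\xi_{i-1})-\eta,\qquad v_i=4v_{i-1}-\xi_i+\eta .
\]
At $\eta=0$ we have $v_i=\xi_i(1-\xi_i)$, so positivity, \eqref{s3} and \eqref{s4} hold. They persist for small $\eta>0$, and then \eqref{s1} and \eqref{s2} hold as well.
\end{proof}

\begin{lem}\label{lem3}
From \eqref{s1}--\eqref{s4} one can construct in polynomial time an array with three columns, $k\asymp V+M$ rows and entries at least $3k$ apart, which is realizable if and only if the system of Lemma \ref{lem2} is solvable.
\end{lem}

\begin{proof}
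\emph{Step 1: comparisons of lengths.} Make the system homogeneous by multiplying the terms free of $\xi_i,v_i$ by a new positive unknown. Clear denominators, move negative terms to the other side, and write integer multiples as repeated terms. Each inequality now compares two sums of a bounded number of terms $\rho^hz$, where $h\in\{0,1,2\}$ and $z$ is a positive unknown.

We express this through unknown points $t_1<\cdots<t_P$, divided into disjoint blocks of consecutive points. Each $z$ is the length of its own block of two points. Each side of each inequality, with $s$ terms say, receives a block of $s+1$ points. On the smaller side we require each of the $s$ gaps to exceed its term, and on the larger side to be less than its term. We also require the block of the smaller side to be shorter than that of the larger side. This preserves solvability, because the inequalities are strict.

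Every requirement now compares $|J|$ with $\rho^h|I|$, for intervals $I,J$ with endpoints among the $t_p$. With a new two-point block $K$, replace $|J|<|I|$ by $|J|<\rho|K|<|I|$. Replace $|J|<\rho^2|I|$ by $|J|<\rho|K|$ and $|K|<\rho|I|$, and treat the reverse inequalities likewise. We obtain $L\asymp V+M$ constraints, each of one of the types
\[
\text{(I)}\quad|J|<\rho|I|,\qquad\qquad\text{(II)}\quad|J|>\rho|I|,
\]
where $I=(t_p,t_{p'})$ and $J=(t_s,t_{s'})$ for some $p<p'$ and $s<s'$.

\emph{Step 2: the array.} Each constraint receives four rows $(a_h,b_h,c_h)$, $h=1,\ldots,4$, so $k=4L$. We prescribe the order of all entries and let each entry be $3k$ times its rank. First come the eight entries $a_h,b_h$ of the first constraint, then those of the second, and so on. All the $c$-entries come last. Each $c$-entry has a label, the labels are ordered as $1^-<1^+<2^-<2^+<\cdots$, and ties are broken by row number. The orders and labels are as follows:
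\[
\begin{array}{c|c|c}
\text{type}&\text{order}&\text{labels of }c_1,c_2,c_3,c_4\\\hline
\text{(I)}&a_2<a_1<b_1<a_4<a_3<b_2<b_4<b_3&p^+,\ (p')^-,\ s^-,\ (s')^+\\
\text{(II)}&a_1<a_2<a_4<b_1<b_2<a_3<b_3<b_4&p^-,\ (p')^+,\ s^+,\ (s')^-
\end{array}
\]
With $\rho=(e_3-e_2)/(e_3-e_1)$, a realization amounts to a choice of real entries in this order and of $\rho\in(0,1)$ such that $b=\rho a+(1-\rho)c$ in every row. For such entries,
\begin{equation}\label{ident}
\begin{split}
b_2-b_1&=\rho(a_2-a_1)+(1-\rho)(c_2-c_1),\\
\rho(a_3-a_4)&=(b_3-b_4)+(1-\rho)(c_4-c_3).
\end{split}
\end{equation}

\emph{Step 3: a realization gives a solution.} Insert points $t_1<\cdots<t_P$ among the $c$-entries, with $t_p$ above all entries labelled at most $p^-$ and below all entries labelled at least $p^+$. For a constraint of type (I), the table and \eqref{ident} give
\[
(1-\rho)|J|<\rho(a_3-a_4)<\rho(b_2-b_1)<\rho(1-\rho)|I| .
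\]
For type (II) all three inequalities are reversed.

\emph{Step 4: a solution gives a realization.} Place the $c$-entries in the prescribed order, those labelled $p^\pm$ close to $t_p$. Take them so close that, for every constraint, $c_4-c_3$ and $\rho(c_2-c_1)$ are positive and compare as $|J|$ and $\rho|I|$ do.

Treat the constraints from the last to the first. Provisionally put $a_1=a_2=A$ and $b_3=b_4=B$, which determines $b_1,b_2,a_3,a_4$. Choose $B$ so that $(a_4,a_3)$ and $(b_1,b_2)$ have the same midpoint. By \eqref{ident} these two intervals are then strictly nested as the table requires. As $A\to-\infty$ their endpoints are $\rho A+O(1)$, and $B=\rho^2A+O(1)$. So for sufficiently negative $A$ the two intervals lie between $A$ and $B$, and $B$ lies to the left of everything placed so far. Finally move $a_2$ and $b_4$ slightly to the left for type (I), or to the right for type (II), and recompute $b_2$ and $a_4$.
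\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Given a formula, simulate the estimator under the family $\bH^\circ$ built from Lemma \ref{lem3} with weights $1/3$. Check whether \eqref{inside} is solvable with $\T=\widehat\T$. This is a linear problem in $1/\sigma_x$, $m_x/\sigma_x$ and $e_i$. Any solution is a realization, so the check fails for an unsatisfiable formula. For a satisfiable formula we have $\bH^\circ\in\M$. The proof of Lemma \ref{lem1}(b) then shows that the check succeeds with probability at least $1/2-o(1)$.
\end{proof}

Theorem \ref{thm3} needs a second construction. For $w_1<\cdots<w_N$ and a strictly increasing or strictly decreasing triple of indices $\tau=(a,b,c)$, put
\[
u(\tau)=\frac{w_b-w_a}{w_c-w_a}\in(0,1).
\]
Reversing $\tau$ replaces $u$ by $1-u$. A \emph{ratio system} is a list of constraints $u(\tau_{2l-1})<u(\tau_{2l})$, $l=1,\ldots,L$, on the unknown increasing sequence $\boldsymbol w$, where $N\le6L$. Call a solution \emph{$c_0$-tame} if $w_1=1$, all gaps $w_{i+1}-w_i$ lie in $[1,c_0]$, each constraint holds with slack at least $1/c_0$, and all triples in the system have $|c-a|\le4$.

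\begin{proof}[Proof of Theorem \ref{thm3}]
(a) Solvability of \eqref{system} is a problem in $\ER$. If $\ER\subseteq\BPP$, then $\psi_q$ can be computed in polynomial time with arbitrarily small error probability. Take $q$ of order $\sqrt{n/\log k}$, with a small enough constant, and accept if this gives $q<5$. By Theorem \ref{thm1}(a) this test attains the minimax rate.

For the converse, take an instance of (R.3) with $R\ge3$ and write the lines as $t\mapsto g_at-h_a$, with $g_1<\cdots<g_R$. Lines $a$ and $b$ cross at $\omega_{ab}=(h_b-h_a)/(g_b-g_a)$. Adding a multiple of $(g_a)$ and a constant to $(h_a)$ shifts all crossings equally. We may thus require $\boldsymbol w=(g_1,\ldots,g_R,h_1,\ldots,h_R)$ to be increasing. For $a<b<c$ the number $\omega_{ac}$ is a convex combination of $\omega_{ab}$ and $\omega_{bc}$ with positive weights. So any strict inequality between two of these three numbers is equivalent to $\omega_{ab}<\omega_{ac}$ or to its reverse, and $\omega_{ab}<\omega_{ac}$ reads
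\[
\frac{h_b-h_a}{h_c-h_a}<\frac{g_b-g_a}{g_c-g_a}.
\]
The instance is therefore a ratio system with $N=2R$ and $L=R(R-2)$. Apply Lemma \ref{lem4} below, and then Lemma \ref{lem1} with equal weights. If the lines exist, then $\bH^\circ\in\M$. Otherwise $d(\bH^\circ,\M)\ge1/(2k+2)$. A test with a polynomial rate distinguishes these cases with $n$ polynomial in $k$. By Lemma \ref{lem1}(c), $\ER\subseteq\BPP$.

(b) We first encode a formula as a ratio system. In a block of five consecutive unknowns, numbered $0,\ldots,4$, the ratios $u_j=u(0,j,j+1)$, $j=1,2,3$, can take any values in $(0,1)$. The numbers $1-u_j$, $u_1u_2=u(0,1,3)$ and $u_1u_2u_3=u(0,1,4)$ are also ratios of triples. Use a reference block with ratios $\bar u_j$, one block for each variable, and one for each clause. Impose the following constraints.
\begin{itemize}
\item In the reference block, $\bar u_j<1-\bar u_j$ for $j=1,2,3$.
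\item In a variable block, $u_1u_2<\bar u_1\bar u_2$. Call $u_1$ the value of the variable and $u_2$ the value of its negation.
\item In a clause block, $u_1u_2u_3<\bar u_1\bar u_2\bar u_3$, and $u_j$ exceeds one minus the value of the $j$th literal.
\end{itemize}
In any solution, a variable and its negation cannot both have value above $1/2$. Each clause block has some $u_j<1/2$, so the clause has a literal of value above $1/2$. Hence the formula is satisfiable.

Conversely, given a satisfying assignment, take $\bar u_j=0.4$. Give true literals the value $0.99$ and false ones $0.1$, with $u_3=1/2$ in the variable blocks. In a clause block take $u_j=0.02$ for a true literal and $u_j=0.95$ for a false one. All constraints hold with slack at least $0.01$, and only finitely many block shapes occur. Scale each block to have smallest gap one, and put the blocks one unit apart, starting at $1$. This solution is $c_0$-tame for an absolute constant $c_0$.

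Now apply Lemmas \ref{lem4} and \ref{lem1}, with weights $p_i=k^{-13r-2}$ for $i\ge2$ and the remaining mass on $i=1$. For an unsatisfiable formula, $d(\bH^\circ,\M)\ge k^{-13r-2}/2$. As in (a), it remains to show that for a satisfiable formula and large $k$ we can take $\bH^*\in\M_{r,\delta}$.

Use the realization of Lemma \ref{lem4}(b), shifted so that $e_1=0$. Its entries are at least $k^2/C_1$ apart and $\sigma_x=1+o(1)$, so the rescaling in Lemma \ref{lem1}(a) is not needed. The error density is $f=\sum_ip_i\varphi(\cdot-e_i)$. For $j\le r$,
\[
\sup_z(1+|z|)^r|f^{(j)}(z)-\varphi^{(j)}(z)|=O\big(k\cdot k^{-13r-2}\cdot k^{13r}\big)=o(1).
\]

Finally we extend \eqref{Tdef}. Let $(y_0,y_0+G)$ be a gap between two consecutive intervals, on which $\T$ has slopes $\sigma$ and $\sigma'$. For large $k$ we have $G\ge k^2/2$ and $\sigma,\sigma'\in[1,2]$, and the required mean slope across the gap lies in $[1/(2C_1),2C_1]$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals one near zero and vanishes beyond $1/(16C_1)$. Put
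\[
\T'(y_0+Gt)=\sigma\chi(t)+\sigma'\chi(1-t)+\mu\{1-\chi(t)-\chi(1-t)\},\qquad0\le t\le1,
\]
with $\mu$ chosen to give the required mean. Then $1/(4C_1)\le\mu\le4C_1$, and $\T^{(j)}=O(1/G)$ for $2\le j\le r$. Continue $\T$ linearly beyond the two extreme intervals. Thus (A.4) holds with $C_0=4C_1$.
\end{proof}

\begin{lem}\label{lem4}
From a ratio system one can construct in polynomial time an array with $k=6L$ rows, $N+1$ columns and entries at least $k^2$ apart, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The array is realizable if and only if the system is solvable.
\item If there is a $c_0$-tame solution and $k$ is large in terms of $c_0$, then there is a realization with $0\le e_i\le8k^{13}$ and $1\le\sigma_x\le1+k^{-4}$ for which all difference quotients of the map $y_{xi}\mapsto z_{xi}$ lie in $[1/C_1,C_1]$. Here $C_1\ge1$ depends only on $c_0$.
\end{enumerate}
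\end{lem}

\begin{proof}
\emph{Step 1: the array.} Each triple will be represented by three lines. For $\tau_j=(a,b,c)$, $j\le2L$, put $o_j=(-1)^{j+1}\sign(c-a)$. Given any increasing $\boldsymbol w$, and $\kappa>0$ less than half of its smallest gap, put
\[
A_j=w_a-o_j\kappa,\qquad B_j=w_b+o_j\kappa,\qquad C_j=w_c-o_j\kappa,
\]
\[
s_j=\frac{B_j-A_j}{C_j-A_j}=u(\tau_j)+(-1)^{j+1}\frac{2\kappa}{|w_c-w_a|}\in(0,1).
\]
Define
\begin{equation}\label{lambda}
\lambda_{j0}(t)=0,\qquad\lambda_{j1}(t)=s_j(t-C_j),\qquad\lambda_{j2}(t)=t-B_j .
\end{equation}
Then $\lambda_{j2}(t)-\lambda_{j1}(t)=(1-s_j)(t-A_j)$. So the three values $\lambda_{jh}(w_i)$, $h=0,1,2$, are distinct, and their order does not depend on $\boldsymbol w$ or $\kappa$. Write $\lambda^0_{jh}$ for the functions obtained with $w_i=i$ and $\kappa=1/4$.

The rows of the array are the pairs $(j,h)$. Let $\rk(j,h)\in\{1,\ldots,k\}$ enumerate them for $l=1,2,\ldots$ in turn, in the order
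\begin{equation}\label{rank}
(2l,0),\ (2l-1,0),\ (2l-1,1),\ (2l,1),\ (2l,2),\ (2l-1,2).
\end{equation}
With $K=k^3$ and $D=W=k^5$, put
\[
y_{(j,h),i}=Di+Kj+\lambda^0_{jh}(i)\quad(i\le N),\qquad y_{(j,h),N+1}=DW+W\rk(j,h).
\]
Since $|\lambda^0_{jh}(i)|\le k$, the entries are ordered first by column. Within a column $i\le N$ they are ordered by $j$ and then by $\lambda^0_{jh}(i)$. They are at least $1/(8k)$ apart. At the end we multiply the array, and the $m_x$ and $e_i$ of any realization, by $8k^3$.

\emph{Step 2: a solution gives a realization.} Given a solution $\boldsymbol w$, take $\kappa<1$ so small that $s_{2l-1}+\kappa<s_{2l}$ for all $l$. Put $\nu_{2l-1}=2l$, $\nu_{2l}=2l-\kappa$ and
\[
\ell_{jh}(t)=K'j+\nu_jt+\lambda_{jh}(t).
\]
In the order \eqref{rank} the slopes of these lines are
\[
2l-\kappa,\quad2l,\quad2l+s_{2l-1},\quad2l-\kappa+s_{2l},\quad2l+1-\kappa,\quad2l+1,
\]
so they increase with $\rk$. Put $w_{N+1}=W'$ and $z_{(j,h),i}=D'w_i+\ell_{jh}(w_i)$. If $K'$, then $W'$, then $D'$ are taken large enough, these numbers are ordered like the array. They form a realization with $e_i=D'w_i$, $m_{(j,h)}=\ell_{jh}(0)$ and $\sigma_{(j,h)}=1+\ell_{jh}'/D'$.

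\emph{Step 3: a realization gives a solution.} Given a realization, put $w_i=1/(e_{N+1}-e_i)$ for $i\le N$, and $\ell_x(t)=z_{x,N+1}t-\sigma_x$. The $w_i$ are positive and increasing, and $\ell_x(w_i)=w_iz_{xi}$. So the values of the lines $\ell_x$ at $w_i$ are ordered like column $i$, and their slopes are ordered by $\rk$.

Fix $j$, with $\tau_j=(a,b,c)$. Let $g_{j0}<g_{j1}<g_{j2}$ be the slopes of its three lines, and define $\theta_j\in(0,1)$ by $g_{j1}=(1-\theta_j)g_{j0}+\theta_jg_{j2}$. Let $A$, $B$, $C$ be the abscissae at which the pairs of lines $(1,2)$, $(0,2)$, $(0,1)$ cross. The identity
\[
(g_{j2}-g_{j0})(t-B)=(g_{j2}-g_{j1})(t-A)+(g_{j1}-g_{j0})(t-C)
\]
gives $B=(1-\theta_j)A+\theta_jC$. By \eqref{lambda}, the orders in columns $a,b,c$ show that $w_a-A$, $B-w_b$ and $w_c-C$ all have the sign $o_j$. Hence so does
\[
(1-\theta_j)w_a+\theta_jw_c-w_b=\{\theta_j-u(\tau_j)\}(w_c-w_a).
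\]
Thus $u(\tau_{2l-1})<\theta_{2l-1}$ and $\theta_{2l}<u(\tau_{2l})$. By \eqref{rank},
\[
(1-\theta_{2l-1})g_{2l,0}+\theta_{2l-1}g_{2l,2}<g_{2l-1,1}<g_{2l,1},
\]
so $\theta_{2l-1}<\theta_{2l}$. All constraints therefore hold, which proves (a).

\emph{Step 4: tame solutions.} In Step 2 take $\kappa=1/(8c_0)$, $K'=K$, $W'=W$ and $D'=D$. All implied constants below depend only on $c_0$. The numbers $s_j$ and $1-s_j$, and the differences of consecutive slopes, are all of order one. For $i\le N$ we have $\nu_jw_i+\lambda_{jh}(w_i)=O(k^2)$. Also $\ell_{jh}(0)$ and $\ell_{jh}(w_i)$ are $O(k^4)$. So for large $k$ the difference of two $y$-entries and that of the corresponding $z$-entries have the same sign, and both have the following order of magnitude:
\[
\begin{array}{l|l}
\text{same column $i\le N$, same $j$, with }\tau_j=(a,b,c)&1+|i-a|\\
\text{same column $i\le N$, }j\ne j'&K|j-j'|\\
\text{different columns }i,i'\le N&D|i-i'|\\
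\text{both in column }N+1&W|\rk(j,h)-\rk(j',h')|\\
\text{exactly one in column }N+1&DW
\end{array}
\]
This bounds the difference quotients. The slopes lie in $(0,k]$, which gives the bound on $\sigma_x$. Before the final multiplication by $8k^3$ we have $0<e_i\le DW=k^{10}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
The proof of Theorem \ref{thm1}(a) works with any $e_i$ and $F$ that satisfy \eqref{close}. It therefore applies directly in cases (i) and (ii). In case (iii) use $F=H_1\circ\T_{\boldsymbol\vartheta}^{-1}$, for which \eqref{close} holds on $E$. Under the null hypothesis, and at the true $\boldsymbol\vartheta$, this $F$ is the error DF after normalizing $m_1=0$ and $\sigma_1=1$. In each case the model $\bH'$ built from a solution belongs to $\mathcal N$.

In cases (i) and (ii) the system is linear and homogeneous in the remaining unknowns. Replacing ``$>0$'' by ``$\ge1$'' gives an equivalent linear program.

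In case (iii) the condition
\[
\boldsymbol\vartheta\in\Theta,\qquad\sigma>0,\qquad\T_{\boldsymbol\vartheta}(y)<m+\sigma\T_{\boldsymbol\vartheta}(y')<\T_{\boldsymbol\vartheta}(y'')
\]
is described by a fixed quantifier-free formula in $(\boldsymbol\vartheta,m,\sigma,y,y',y'')$. Level $x$ contributes $q-3$ instances of it, in the unknowns $(\boldsymbol\vartheta,m_x,\sigma_x)$ only. Use (R.2)(iii) to eliminate $(m_x,\sigma_x)$ for each level separately. Then use it once more to decide the conjunction of the $k$ resulting conditions on $\boldsymbol\vartheta$.
\end{proof}

\end{document}
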